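# Hölder stability of stochastic programs with several polyhedral probabilistic constraints, with exact rates for linear objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex linear-quadratic programs with $d$ joint probabilistic constraints $P(B_j\xi_j\le y_j(x))\ge p_j$ are studied under arbitrary perturbations of the distribution. In each constraint, either $B_j$ is the identity and the strong concavity condition of Henrion and Römisch holds, or $B_j$ is general and $\xi_j$ has a density from a class containing the nondegenerate normal and Student densities. If solutions exist and Slater's condition holds, the possibly unbounded solution set is shown to be Hausdorff Hölder continuous with respect to a discrepancy of Kolmogorov type. For linear objectives the best rate of each such program is determined. It equals $1/N$, where $N$ is a product of at most $d$ integers, each being 2 or the codimension of a face of a polyhedron. For quadratic objectives the rate obtained need not be the best one, and an example with best rate $3/8$ is given.

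**Keywords:** stochastic programming, probabilistic constraints, quantitative stability, error bounds, singular normal distributions, large deviations

**AMS subject classifications:** 90C15, 90C31

## 1 Introduction

Reliability requirements in engineering models often come in groups, each with its own probability level. Within a group there may be more inequalities than random variables, as happens in network and reservoir problems (cf. [11]). This leads to the model

$$\mathbf P(\mu)\qquad \min\{g(x)\mid x\in C,\ \mu_j(H_j(x))\ge p_j,\ j=1,\dots,d\},\qquad H_j(x)=\{z\in\mathbb R^{s_j}\mid B_jz\le y_j(x)\}.$$

Here $g$ is convex quadratic, $C\subseteq\mathbb R^m$ is a convex polyhedron, the $y_j$ are affine, and $p_j\in(0,1)$. The $\mu_j$ are the marginals of a probability measure $\mu$ on $\mathbb R^{s_1}\times\dots\times\mathbb R^{s_d}$. Since $\mu$ usually has to be estimated, one asks how far the solution set $\Psi(\mu)$ moves when $\mu$ is replaced by an arbitrary probability measure $\nu$. We measure the perturbation by

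$$\alpha(\mu,\nu)=\max_j\ \sup_{x\in C}|\mu_j(H_j(x))-\nu_j(H_j(x))|.$$

For $d=1$ and $B_1$ the identity, this is at most the Kolmogorov distance.

Lipschitz estimates for optimal values and upper semicontinuity of solutions go back to [14] and are surveyed in [13]. A rate for the Hausdorff distance $d_H$ of solution sets was obtained by Henrion and Römisch ([4], Theorem 4.3). For $d=1$, $B_1$ the identity and $r$-concave $\mu$, they proved the rate $1/2$ for localized solution sets under four hypotheses:

(i) $\Psi(\mu)$ is nonempty and bounded;

(ii) no solution minimizes $g$ over $C$;

(iii) Slater's condition holds;

(iv) the $r$-th power of the distribution function is strongly convex near $y_1(\Psi(\mu))$.

In [5] they removed (ii) and the localization, and showed by example that $1/2$ cannot be improved in general. They also admitted nonpolyhedral convex data, which are not treated here, and derived a Lipschitz estimate for smooth perturbations in a stronger distance. These results concern one constraint and rest on boundedness and on (iv). Condition (iv) fails for the distribution function of $B_1\xi_1$ wherever an inequality is strictly redundant. Regularity properties of such singular distribution functions are studied in [6].

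Our aim is to establish Hölder stability for the whole model and to identify the rate of the individual program. Each constraint is assumed to be either of the type treated in [4], or to have a general matrix $B_j$ and a density from a class that includes the nondegenerate normal and Student densities (conditions (A) and (B) below). Assuming further only that $\Psi(\mu)\neq\emptyset$ and that Slater's condition holds, we prove the following.

- For small $\alpha(\mu,\nu)$ one has $\Psi(\nu)\ne\emptyset$ and $d_H(\Psi(\mu),\Psi(\nu))\le L\,\alpha(\mu,\nu)^{1/\min\{N,\kappa\}}$ (Theorem 4.1). The integer $N$ results from a finite recursion over polyhedra, and $\kappa\le\prod_j\max\{2,\operatorname{rank}B_j\}$. This contains Theorem 4.3 of [4].
- If $g$ is linear, then $1/N$ is the best rate in $(0,1]$ for every program in the class (Theorem 4.2).
- For the programs of [4], with quadratic $g$, the best rate is $1$ or $1/2$, and a polyhedral criterion decides which (Corollary 4.3).

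The rate $1/2$ does not carry over to the larger model. One constraint with a singular normal distribution can have best rate $1/k$ for any integer $k\ge2$, and $d$ constraints with regular normal distributions can have best rate $2^{-d}$ (Example 4.4). For quadratic objectives outside the setting of Corollary 4.3 we do not determine the best rate in general. Example 4.5 shows that it need not be the reciprocal of an integer.

Section 2 contains a two-sided expansion of the probability of a polyhedron, in which a redundant inequality contributes with a power equal to the codimension of the face it touches. Section 3 turns this into an error bound. The method there is an adaptation of facial reduction [3] and of the error bounds based on a degree of singularity in [16], [15]. Products of exponents also appear in [10], and convex polynomial and strongly convex composite inequalities are treated in [17]. An error bound controls only one half of the Hausdorff distance, and its sharpness does not imply that distant points solve a perturbed program. Both questions are addressed in Section 4, using the reduction to a parametric quadratic program from [4].

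## 2 Probability functions of polyhedra

### 2.1 Assumptions and basic facts

We write $g(x)=\frac12\|Qx\|^2+\langle q,x\rangle$, where $Q$ is absent if $g$ is linear. The rows of each $B_j$ are assumed to be pairwise different unit vectors. This is a normalization: zero rows belong to $C$, and inequalities with a common normal can be merged by introducing a new variable bounded by all their right-hand sides. Put

$$P_j(y)=\{z\mid B_jz\le y\},\qquad F_j(y)=\mu_j(P_j(y)).$$

A measure $\mu$ is $r$-concave, $r<0$, if $\mu(\lambda S+(1-\lambda)S')^r\le\lambda\mu(S)^r+(1-\lambda)\mu(S')^r$ for all $\lambda\in(0,1)$ and all Borel sets $S,S'$ for which the combination is Borel. Here $0^r=\infty$.

Our *general assumptions* are that $\Psi:=\Psi(\mu)\neq\emptyset$ and that each $j$ satisfies one of the following conditions.

**(A)** $B_j$ is the identity, $\mu_j$ is $r_j$-concave for some $r_j\in(-\infty,0)$, and each point of $y_j(\Psi)$ has a neighbourhood on which $F_j^{r_j}$ is finite and strongly convex.

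**(B)** $\mu_j$ has a density $\psi^{-\beta}$, where $\beta>s_j$ and $\psi:\mathbb R^{s_j}\to(0,\infty)$ is of class $C^2$ with everywhere positive definite Hessian. In this case put $r_j=-1/(\beta-s_j)$.

Condition (B) holds for nondegenerate multivariate Student densities. It also holds for densities $e^{-V}$ with $V\in C^2$ and $\nabla^2V$ positive definite (take $\psi=e^{V/\beta}$), hence for nondegenerate normal densities. Singular normal right-hand sides are modelled as $B_j\xi_j$, the perturbed object being the law of $\xi_j$. Nothing is assumed about the dependence between different blocks.

Three known facts will be used.

**(F1)** (Hoffman [7]) For each matrix $G$ there is an $L$ such that $\operatorname{dist}(x,\{x'\mid Gx'\le w\})\le L\|(Gx-w)_+\|$ for all $x$ and all $w$ for which the system is solvable.

**(F2)** (Borell [2]) If $\psi>0$ is convex on $\mathbb R^s$, $\beta>s$, and $\psi^{-\beta}$ is a probability density, then its measure is $r$-concave with $r=-1/(\beta-s)$.

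**(F3)** (cf. [9], Theorem 4.2) Let $\sigma(w)$ be the solution set of $\min\{g(x)\mid Gx\le w\}$, and let $W$ be the polyhedron of all $w$ for which this program is feasible. If $\sigma(w)\ne\emptyset$ for one $w$, then this holds for all $w\in W$. The set $\sigma(w)$ is described by $Gx\le w$ together with equations fixing $Qx$ and $\langle q,x\rangle$. Moreover, $\sigma$ is Hausdorff Lipschitzian on $W$, so the optimal value is continuous on $W$.

No boundedness is needed in (F3). By the Kuhn-Tucker conditions, the graph of the single-valued map $w\mapsto(Qx,\langle q,x\rangle)$, $x\in\sigma(w)$, is a finite union of polyhedra. This map is therefore Lipschitzian on $W$, and (F1) applies.

Under either (A) or (B), $F_j^{r_j}$ is convex and nonincreasing, and it is continuous at the points of $y_j(\Psi)$. The letters $c$ and $L$ denote positive constants that depend only on the unperturbed program and may change from line to line.

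### 2.2 A two-sided expansion

In this subsection the index $j$ is dropped, and $b_i$ denotes the $i$-th row of $B$.

**Lemma 2.1** *Let $\mu$ be $r$-concave. If $F$ and all its right partial derivatives are positive on an open convex set $U$, then $F$ has a locally Lipschitzian gradient on $U$.*

**Proof:**
Since $F^r$ is finite and convex on $U$, the function $F$ is continuous there and has finite right partial derivatives $\partial_i^+F$. Let $e_i$ be the $i$-th unit vector. The sets $S_t(y)=P(y+te_i)\setminus P(y)$, $t>0$, satisfy

$$\lambda S_t(y)+(1-\lambda)S_t(y')\subseteq S_t(\lambda y+(1-\lambda)y').$$

Hence $y\mapsto(t^{-1}\mu(S_t(y)))^r$ is convex, and so is its limit $(\partial_i^+F)^r$ as $t\downarrow0$. This limit is finite and positive on $U$, so $\partial_i^+F$ is locally Lipschitzian. A continuous function with continuous right partial derivatives is continuously differentiable. □

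Now fix $\hat y\in y(\Psi)$ with $F(\hat y)=p$. The polyhedron $P=P(\hat y)$ has interior points. Define

$$\bar y_i=\max_{z\in P}\langle b_i,z\rangle,\qquad G_i=\{z\in P\mid\langle b_i,z\rangle=\bar y_i\},\qquad k_i=s-\dim G_i,\qquad E=\{i\mid k_i=1\}.$$

Thus $E$ indexes the facets. Since the normals are distinct, $\hat y_i=\bar y_i$ for $i\in E$, and these inequalities alone describe $P$. For $i\in E$ choose $z^i$ in the relative interior of $G_i$. Then

$$\langle b_l,z^i\rangle<\bar y_l\qquad\forall\, l\ne i.\tag{1}$$

Finally, put

$$R(y)=\sum_{i\in E}(y_i-\bar y_i)^2+\sum_{i\notin E}(\bar y_i-y_i)_+^{k_i}.$$

Note that $R(\hat y)=0$ and that $R(y)=0$ implies $P(y)=P$.

**Proposition 2.2** *There is a vector $\gamma$, with $\gamma_i<0$ for $i\in E$ and $\gamma_i=0$ otherwise, such that $D(y)=F^r(y)-p^r-\langle\gamma,y-\bar y\rangle$ satisfies*

$$D(y)\ge c\min\{R(y),1\}\quad\text{for all }y,\qquad D(y)\le L\,R(y)\quad\text{whenever }R(y)\le c.$$

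**Proof:**
It suffices to prove $cR\le D\le LR$ on some set $\{R\le\varepsilon\}$. Indeed, $D$ is convex and $D(\bar y)=0$. If $R(y)>\varepsilon$, the segment $[\bar y,y]$ contains a point $y'$ with $R(y')=\varepsilon$, and then $D(y)\ge D(y')\ge c\varepsilon$.

Under (A), all indices belong to $E$ and $\bar y=\hat y$. Being strictly convex and nonincreasing near $\bar y$, the function $F^r$ has negative right partial derivatives there. The assertion follows from Lemma 2.1 and strong convexity.

Now assume (B), and let $f=\psi^{-\beta}$. Let $P_E(y)$ be the polyhedron given by the inequalities in $E$, and put

$$F_E(y)=\mu(P_E(y)),\qquad u^2=\sum_{i\in E}(y_i-\bar y_i)^2,\qquad t_i=(\bar y_i-y_i)_+\quad(i\notin E).$$

All of $u\geq0$ and the $t_i$ are taken to be small.

*Step 1: the facets.* By (1) there is a $\varrho>0$ such that, for each $i\in E$, the cylinder

$$Z_i=\{z^i+tb_i+\zeta\mid |t|\le\varrho,\ \zeta\perp b_i,\ \|\zeta\|\le\varrho\}$$

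satisfies all inequalities of $P_E(y)$ other than the $i$-th. As $f>0$, this gives $\partial_i^+F_E>0$ near $\bar y$. Lemma 2.1, applied to the rows in $E$, shows that $F_E$ has a Lipschitzian gradient near $\bar y$. Put $\gamma=\nabla F_E^r(\bar y)$. We claim that

$$cu^2\le F_E^r(y)-p^r-\langle\gamma,y-\bar y\rangle\le Lu^2.\tag{2}$$

Only the lower estimate remains to be shown. We obtain it by applying (F2) to a perturbed density, in the spirit of the perturbation arguments in [1].

Choose a smooth $\phi$ with compact support in $(-\varrho,\varrho)$ and $\phi(t)=t^2$ near $0$. Choose smooth functions $\phi_i$ on $b_i^\perp$ with integral one and support in $\{\|\zeta\|<\varrho\}$ (with $\phi_i=1$ if $s=1$). Define $\chi_i(z^i+tb_i+\zeta)=\phi'(t)\phi_i(\zeta)$. Then

$$\int\chi_i=0,\qquad\int_{P_E(y)}\chi_i=(y_i-\bar y_i)^2.$$

For small fixed $\varepsilon>0$, the function $\tilde f=f+\varepsilon\sum_{i\in E}\chi_i$ is a positive probability density. The function $\tilde f^{-1/\beta}$ is convex, because it differs from $\psi$ only on a compact set and is $C^2$-close to $\psi$ there. By (F2), $\tilde F(y)=\int_{P_E(y)}\tilde f$ has a convex $r$-th power. Near $\bar y$ we have $\tilde F=F_E+\varepsilon u^2$, so $\tilde F$ and $F_E$ have the same value and gradient at $\bar y$. Therefore

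$$F_E^r(y)\ge\tilde F^r(y)+cu^2\ge p^r+\langle\gamma,y-\bar y\rangle+cu^2.$$

*Step 2: the redundant inequalities.* For $i\notin E$ let $K_i=\{z\in P_E(y)\mid\langle b_i,z\rangle>y_i\}$. We claim that

$$\mu(K_i)\le L(t_i^{k_i}+u^2),\qquad t_i^{k_i}\le L(\mu(K_i)+u^2).\tag{3}$$

The face $G_i$ is described by $z\in P_E(\bar y)$ and $\langle b_i,z\rangle\ge\bar y_i$. By (F1), every point of $K_i$ lies within $L(u+t_i)$ of $G_i$. Hence the projection of $K_i$ onto the $k_i$-dimensional subspace orthogonal to $G_i$ lies in a ball of radius $L(u+t_i)$. Since $f$ is integrable, the convex function $\psi$ has bounded level sets, so $\psi(z)\ge c(1+\|z\|)$. As $\beta>s$, the marginal of $\mu$ on that subspace has a bounded density. This gives $\mu(K_i)\le L(u+t_i)^{k_i}$, and the first inequality in (3) follows from $k_i\ge2$.

For the second, let $t_i>0$. Fix a closed ball $V\subseteq G_i$ of dimension $s-k_i$ and a closed $s$-dimensional ball $V'\subseteq\operatorname{int}P$. For $0<\lambda\le1/2$, the set $V_\lambda=(1-\lambda)V+\lambda V'$ has volume at least $c\lambda^{k_i}$ and lies in a fixed compact set. With fixed $c_1,c_2>0$, its points satisfy

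$$\langle b_l,z\rangle\le\bar y_l-c_1\lambda\quad(l\in E),\qquad\langle b_i,z\rangle\ge\bar y_i-c_2\lambda.$$

Take $\lambda=t_i/(2c_2)$. If $u\le c_1\lambda$, then $V_\lambda\subseteq K_i$, so $\mu(K_i)\ge ct_i^{k_i}$. Otherwise $t_i\le Lu$, so $t_i^{k_i}\le Lu^2$. This proves (3).

*Step 3.* We have $F_E(y)-F(y)=\mu(\bigcup_{i\notin E}K_i)$, and both $F_E(y)$ and $F(y)$ are close to $p$. Hence $F^r(y)-F_E^r(y)$ lies between two positive multiples of $\sum_{i\notin E}\mu(K_i)$. Adding (2) and using (3) yields $cR\le D\le LR$. □

## 3 Error bounds and growth conditions

### 3.1 The index of a program

Let $\varphi$ be the optimal value of $\mathbf P(\mu)$. Define the convex functions

$$h_0=g-\varphi,\qquad h_j(x)=F_j^{r_j}(y_j(x))-p_j^{r_j}\quad(j=1,\dots,d),$$

so that $\Psi=\{x\in C\mid h_j(x)\le0,\ j=0,\dots,d\}$. Fix $\hat x$ in the relative interior of $\Psi$, and put

$$J=\{j\ge1\mid h_j(\hat x)=0\},\qquad J_0=J\cup\{0\},\qquad I=\{1,\dots,d\}\setminus J,\qquad M=\{x\mid h_j(x)\le0,\ j\in I\}.$$

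For $j\in J$ we apply Proposition 2.2 at $y_j(\hat x)$ and attach the index $j$ to the resulting objects. Let

$$\ell_j(x)=\langle\gamma_j,y_j(x)-\bar y_j\rangle\quad(j\in J),\qquad\ell_0(x)=\langle\nabla g(\hat x),x-\hat x\rangle.$$

A *term* is a pair $(\tau,k)$ consisting of an affine function $\tau$ of $x$ and an integer $k\ge2$, called its *order*. For $j\in J$, the family $\mathcal T_j$ consists of the terms

$$(\pm(y_{ji}(\cdot)-\bar y_{ji}),\,2)\quad(i\in E_j),\qquad(\bar y_{ji}-y_{ji}(\cdot),\,k_{ji})\quad(i\notin E_j).$$

The family $\mathcal T_0$ consists of the components of $\pm Q(x-\hat x)$, each with order 2. It is empty if $g$ is linear. From now on write $R_j(x)=\sum_{(\tau,k)\in\mathcal T_j}\tau(x)_+^k$. For all $j\in J_0$ we have $\ell_j(\hat x)=R_j(\hat x)=0$ and

$$\ell_j(x)+c\min\{R_j(x),1\}\le h_j(x)\quad\forall x,\qquad h_j(x)\le\ell_j(x)+LR_j(x)\quad\text{if }R_j(x)\le c.\tag{4}$$

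In particular, for fixed $x$ and small $t>0$,

$$h_j(\hat x+t(x-\hat x))\le t\,\ell_j(x)+O(t^2)\qquad(j\in J_0).\tag{5}$$

**Definition 3.1** *Let $X_1=\{x\in C\mid\ell_j(x)\le0,\ j\in J_0\}$. For $n\ge2$, let $X_n$ arise from $X_1$ by adding the inequality $\tau\le0$ for each $j\in J_0$ and each $(\tau,k)\in\mathcal T_j$ such that $k\le n$ and $\ell_j$ vanishes on $X_{\lfloor n/k\rfloor}$. Put*

$$N_j=\inf\{n\mid\ell_j=0\text{ on }X_n\}\quad(j\in J_0),\qquad N=\inf\{n\mid X_n\cap M=\Psi\}.$$

*We call $N$ the index of $\mathbf P(\mu)$.*

By induction the polyhedra $X_n$ decrease, and a term $(\tau,k)\in\mathcal T_j$ is imposed on $X_n$ exactly when $n\ge kN_j$.

Let $\kappa_j$ be the largest order in $\mathcal T_j$, and put $\kappa=\prod_{j\in J}\kappa_j$, an empty product being 1. Every nonempty face of $P_j(y)$ contains a translate of $\ker B_j$, so $\kappa_j\le\max\{2,\operatorname{rank}B_j\}$. If $B_j$ has full row rank, then all inequalities define facets and $\kappa_j=2$.

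**Lemma 3.2**

*(a) For $j\in J_0$, the functions $\ell_j$, $R_j$ and $h_j$ vanish on $\Psi$. For $j\in J$, the mapping $H_j$ is constant on $\Psi$.*

*(b) $N<\infty$, and $N_j\le N$ for all $j\in J_0$.*

*(c) Either $N=1$, or $N$ is a product of orders taken one each from $\mathcal T_{j_1},\dots,\mathcal T_{j_l}$, where $1=N_{j_1}<\dots<N_{j_l}$. In particular, $N\le\kappa$ if $g$ is linear.*

**Proof:**
(a) On $\Psi$ we have $\ell_j\le h_j\le0$, and the affine function $\ell_j$ vanishes at a relative interior point. Hence $\ell_j=0$ on $\Psi$, and (4) gives the rest. It follows that $\Psi\subseteq X_n\cap M$ for all $n$.

(b) There are finitely many terms, so $X_n$ is eventually a fixed polyhedron $X_\infty$. Let $S=\{j\in J_0\mid N_j=\infty\}$. For $j\in J_0\setminus S$ we have $R_j=0$ on $X_\infty$, hence $h_j\le0$ there. A relative interior point $x$ of $X_\infty$ satisfies $\ell_j(x)<0$ for all $j\in S$. By (5) and since $\hat x\in\operatorname{int}M$, the point $\hat x+t(x-\hat x)$ belongs to $\Psi$ for small $t>0$. This contradicts (a) unless $S=\emptyset$. Thus $X_\infty\cap M=\Psi$ and $N<\infty$.

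By (a), each $\ell_j$ vanishes on $X_N\cap M$. This set is a neighbourhood of $\hat x$ relative to $X_N$, so $\ell_j$ vanishes on $X_N$.

(c) Let $n\ge2$ be one of the numbers $N$, $N_j$. By minimality, $X_n\ne X_{n-1}$. Hence $n=kN_i$ for some $i\in J_0$ and some order $k$ in $\mathcal T_i$, and $N_i<n$. Start with $n=N$ and repeat until $N_i=1$. □

By (a), $J$ consists of the constraints that are binding on all of $\Psi$, and the construction does not depend on the choice of $\hat x$.

### 3.2 The growth order

We first deal with the constraints in $I$. The usual argument based on a Slater point [12] gives a constant that grows with $\|x\|$. Monotonicity of the $F_j$ removes this dependence.

**Lemma 3.3** *For each matrix $G$ there are $L,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $X=\{x\mid Gx\le w\}$ with arbitrary $w$. Suppose that*

$$\operatorname{dist}(\hat x,X)\le\eta,\qquad\operatorname{dist}(x,X)\le\eta,\qquad h_j(x)\le\eta\quad(j\in I).$$

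*Then there is an $x'\in X$ with $\|x'-x\|\le L\eta$ and $h_j(x')\le-\eta$ for all $j\in I$.*

**Proof:**
We may assume $I\ne\emptyset$. Write $y=(y_j)_{j\in I}$ and $\mathbf 1=(1,\dots,1)$. Choose $\varepsilon>0$ with $F_j^{r_j}(y_j(\hat x)-\varepsilon\mathbf1)\le p_j^{r_j}-\varepsilon$ for $j\in I$. With a large constant $K$, put

$$t=K\eta,\qquad v=(1-t)y(x)+t(y(\hat x)-\varepsilon\mathbf1).$$

If $K\varepsilon\ge2$ and $t\le1$, convexity gives $F_j^{r_j}(v_j)\le p_j^{r_j}-\eta$.

The point $(1-t)x+t\hat x$ lies within $\eta$ of $X$. Its projection $\tilde x$ onto $X$ satisfies $y(\tilde x)\ge v+(t\varepsilon-L\eta)\mathbf1\ge v$ for large $K$. Thus the system

$$Gx'\le w,\qquad y(x')\ge v$$

is solvable. The components of $y(x)$ are bounded below uniformly in $x$, because $F_j(y_j(x))\ge c$ and $F_j$ tends to zero uniformly when one argument tends to $-\infty$. Hence

$$v-y(x)=t\,(y(\hat x)-\varepsilon\mathbf1-y(x))\le Lt\mathbf1.$$

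So $x$ violates the system by at most $L\eta$, and (F1) provides a solution $x'$ with $\|x'-x\|\le L\eta$. By monotonicity, $h_j(x')\le-\eta$. □

**Theorem 3.4** *Under the general assumptions, the following holds for all sufficiently small $\delta>0$. If $\operatorname{dist}(x,C)\le\delta$ and $h_j(x)\le\delta$ for $j=0,\dots,d$, then*

$$\operatorname{dist}(x,X_n)\le L\delta^{1/n}\quad(n=1,\dots,N),\qquad\operatorname{dist}(x,\Psi)\le L\delta^{1/N}.$$

*In particular, $g(x)\ge\varphi+c\operatorname{dist}(x,\Psi)^N$ for all feasible $x$ with $\operatorname{dist}(x,\Psi)\le1$.*

**Proof:**
For $n=1$ use $\ell_j\le h_j$ and (F1). Let $n\ge2$, and let $(\tau,k)\in\mathcal T_j$ with $kN_j\le n$. Since $\ell_j$ vanishes on $X_{N_j}$, the induction hypothesis gives $|\ell_j(x)|\le L\delta^{1/N_j}$. By (4), $R_j(x)\le L\delta^{1/N_j}$, and so

$$\tau(x)\le L\delta^{1/(kN_j)}\le L\delta^{1/n}.$$

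Now (F1) yields the estimate for $X_n$. Lemma 3.3 with $X=X_N$ and $\eta=L\delta^{1/N}$ gives a point of $X_N\cap M=\Psi$ within $L\delta^{1/N}$ of $x$.

For the last statement take $\delta=g(x)-\varphi$ if this number is small. Otherwise the statement is immediate. □

The next result provides the points at which this bound is attained.

**Proposition 3.5** *Let $N\ge2$. For all small $\delta>0$ there is an $x_\delta\in X_1$, converging to a point of $\Psi$ as $\delta\downarrow0$, such that*

*(a) $\operatorname{dist}(x_\delta,\Psi)\ge c\,\delta^{1/N}$;*

*(b) $R_j(x_\delta)\le L\delta$ and $h_j(x_\delta)\le L\delta$ for $j\in J_0$ with $N_j=1$;*

*(c) $h_j(x_\delta)\le0$ for all other $j\in\{0,\dots,d\}$.*

**Proof:**
Choose $x'\in(X_{N-1}\cap M)\setminus X_N$. Let $\bar x$ be the last point of the segment from $\hat x$ to $x'$ that lies in $X_N$. By convexity, $h_j(\bar x)<0$ for $j\in I$, so $\bar x\in\Psi$. One of the inequalities $\tau^*\le0$ defining $X_N$ satisfies $\tau^*(\bar x)=0<\tau^*(x')$.

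For $n=1,\dots,N-1$ choose $x^n$ in the relative interior of $X_n$, taking $x^{N-1}$ so close to $x'$ that $\tau^*(x^{N-1})>0$. Then $\ell_j(x^n)<0$ whenever $n<N_j$. With $\varepsilon\in(0,1]$ to be fixed, put

$$x_\delta=\bar x+\varepsilon\sum_{n=1}^{N-1}\delta^{1/(n+1)}(x^n-\bar x).$$

For small $\delta$ this is a convex combination of points of $X_1$.

Let $(\tau,k)\in\mathcal T_j$. Then $\tau(\bar x)\le0$, and $\tau(x^n)\le0$ for $n\ge kN_j$. Therefore $\tau(x_\delta)\le L\varepsilon\delta^{1/(kN_j)}$. Since $k\ge2$,

$$R_j(x_\delta)\le L\varepsilon^2\delta^{1/N_j},$$

with $L$ independent of $\varepsilon$. Together with (4), this proves (b).

If $2\le N_j\le N$, the summand with $n=N_j-1$ gives $\ell_j(x_\delta)\le-c\varepsilon\delta^{1/N_j}$. Thus $h_j(x_\delta)\le(-c\varepsilon+L\varepsilon^2)\delta^{1/N_j}$, which is negative once $\varepsilon$ is fixed small enough. For $j\in I$, (c) follows from continuity at $\bar x$.

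Finally, the summand with $n=N-1$ dominates in $\tau^*(x_\delta)$, so $\tau^*(x_\delta)\ge c\delta^{1/N}$. Since $\tau^*\le0$ on $\Psi$, this proves (a). □

Suppose that $N\ge2$ and that there is a Slater point $\check x$, that is, $\check x\in C$ and $\mu_j(H_j(\check x))>p_j$ for all $j$. For a large constant $K$, the point $(1-K\delta)x_\delta+K\delta\check x$ is feasible, has objective value at most $\varphi+L\delta$, and has distance at least $c\delta^{1/N}$ from $\Psi$. Thus the power $N$ in the growth condition cannot be lowered. This describes, for the present model, when the quadratic growth condition of [4], Theorem 4.2, holds and what replaces it otherwise.

## 4 Quantitative stability and exact rates

**Theorem 4.1** *In addition to the general assumptions, suppose that there is a Slater point. Put $N_*=\min\{N,\kappa\}$. Then there are $L,\delta_0>0$ such that $\Psi(\nu)\ne\emptyset$ and*

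$$d_H(\Psi(\mu),\Psi(\nu))\le L\,\alpha(\mu,\nu)^{1/N_*}$$

*for every probability measure $\nu$ with $\alpha(\mu,\nu)<\delta_0$.*

**Proof:**
Let $\alpha(\mu,\nu)\le\delta$ with $\delta>0$ small. There is a constant $L_0$ such that, for $x\in C$,

$$h_j(x)\le-L_0\delta\ \Longrightarrow\ \nu_j(H_j(x))\ge p_j\ \Longrightarrow\ h_j(x)\le L_0\delta.\tag{6}$$

We also note that

$$x\in C,\quad\ell_j(x)\le0\ \ (j\in J)\qquad\Longrightarrow\qquad\ell_0(x)\ge0.\tag{7}$$

Indeed, the Slater point satisfies $\ell_j(\check x)\le h_j(\check x)<0$ for $j\in J$. If (7) failed, moving $x$ slightly towards $\check x$ would make all $\ell_j$, $j\in J_0$, negative. By (5) this contradicts the optimality of $\hat x$. In particular, $N_0=1$.

*Step 1.* We show that $\mathbf P(\nu)$ has a feasible point $x^\circ$ such that

$$\operatorname{dist}(x,\Psi)\le\eta:=L\delta^{1/N_*}\quad\text{for all }\nu\text{-feasible }x\text{ with }g(x)\le g(x^\circ).\tag{8}$$

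Let $N\le\kappa$. For a large constant $K$, the point $x^\circ=\hat x+K\delta(\check x-\hat x)$ is $\nu$-feasible by convexity and (6), and $h_0(x^\circ)\le L\delta$. Now (8) follows from (6) and Theorem 3.4.

Let $N>\kappa$. Since $\kappa_j\ge2$ for $j\in J$ and the orders in $\mathcal T_0$ equal 2, every element of $J_0$ must occur in the product of Lemma 3.2(c). As $N_0=1$, it follows that $N_j\ge2$ for all $j\in J$. Hence a relative interior point $x^1$ of $X_1$ satisfies $\ell_j(x^1)<0$ for $j\in J$ and $\ell_0(x^1)=0$. Applying (7) to points of $C$ near $x^1$ shows that $\ell_0\ge0$ on $C$.

By (5) and (6), the point $x^\circ=\hat x+K\delta(x^1-\hat x)$ is $\nu$-feasible for large $K$, and $h_0(x^\circ)\le L\delta^2$. Every $x\in C$ with $g(x)\le g(x^\circ)$ therefore satisfies $\ell_0(x)\le L\delta^2$ and $\|Q(x-\hat x)\|\le L\delta$. By (F1) it lies within $L\delta$ of

$$C^*=\{x\in C\mid\ell_0(x)\le0,\ Q(x-\hat x)=0\}.$$

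Consider the program with $C^*$ in place of $C$ and with zero objective. Its solution set is $\Psi$, it satisfies the general assumptions, and its index is at most $\kappa$ by Lemma 3.2(c). Theorem 3.4, which needs no Slater point, applies to this program and gives (8).

*Step 2.* For $w=(w_j)_{j\in J}$ consider the quadratic program

$$\min\{g(x)\mid x\in C,\ y_j(x)\ge w_j,\ j\in J\},$$

with solution set $\sigma(w)$ and optimal value $\vartheta(w)$. Let $\bar y=(\bar y_j)_{j\in J}$. The points of $\Psi$ are feasible for $w=\bar y$. Conversely, every point feasible for $w=\bar y$ satisfies $h_j\le0$ for $j\in J$, and the constraints in $I$ are inactive at $\hat x$. So $\hat x$ is a local, hence global, minimizer for $w=\bar y$. Thus $\Psi\subseteq\sigma(\bar y)$, and (F3) applies.

If $H_j(x)\ne\emptyset$ for all $j\in J$, define $w(x)$ by

$$w_{ji}(x)=\max\{\langle b_{ji},z\rangle\mid z\in H_j(x)\}.$$

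Then $w_j(x)\le y_j(x)$ and $P_j(w_j(x))=H_j(x)$. By (F1), $w(\cdot)$ is Lipschitzian on its domain. By Lemma 3.2(a), it equals $\bar y$ on $\Psi$.

Let $(x^l)$ be a minimizing sequence for $\mathbf P(\nu)$ with $g(x^l)\le g(x^\circ)$. By (8), $\|w(x^l)-\bar y\|\le L\eta$, so we may assume that $w(x^l)\to w$. Distribution functions are upper semicontinuous, whence

$$\nu_j(P_j(w_j))\ge p_j\qquad(j\in J).$$

By (F3), $\sigma(w)\ne\emptyset$ and

$$\vartheta(w)=\lim_l\vartheta(w(x^l))\le\lim_l g(x^l)=\inf\mathbf P(\nu).$$

Consequently, every point of $\sigma(w)$ that satisfies the perturbed constraints in $I$ belongs to $\Psi(\nu)$.

Let $x\in\Psi$ be arbitrary. By (F3), both $x$ and $\hat x$ lie within $L\eta$ of $\sigma(w)$, which is a polyhedron with a matrix independent of $w$. Apply Lemma 3.3 with $\max\{L\eta,L_0\delta\}$ in place of $\eta$. It gives an $x'\in\sigma(w)$ with $\|x'-x\|\le L\eta$ and $h_j(x')\le-L_0\delta$ for $j\in I$. By (6), $x'\in\Psi(\nu)$.

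Thus $\Psi(\nu)\ne\emptyset$ and $\operatorname{dist}(x,\Psi(\nu))\le L\eta$ for all $x\in\Psi$. The other half of the Hausdorff estimate is (8). Let $\delta$ decrease to $\alpha(\mu,\nu)$. □

Slater's condition is necessary for Hausdorff continuity. Given a ball in $\mathbb R^m$, choose $z$ with $z_j\notin H_j(x)$ for all $j$ and all $x$ in the ball, and let $\delta_z$ be the unit mass at $z$. If there is no Slater point, then $(1-\theta)\mu+\theta\delta_z$ admits no feasible point in the ball, however small $\theta>0$ is.

For $d=1$ and condition (A) we have $\kappa\le2$, which gives the rate $1/2$ of [4], [5] without boundedness of $\Psi$. The rate $1/2$ also holds for several constraints if the $B_j$ have full row rank and there is a Kuhn-Tucker vector with positive entries for all $j\in J$. In that case all $N_j$ equal 1, so $N\le2$.

We now show that the points of Proposition 3.5 solve perturbed programs when $g$ is linear.

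**Theorem 4.2** *Adopt the setting of Theorem 4.1, and let $g$ be linear. If $N=1$, then $\Psi(\cdot)$ is Hausdorff Lipschitzian at $\mu$. If $N\ge2$, then for all small $\theta>0$*

$$c\,\theta^{1/N}\le\sup\{d_H(\Psi(\mu),\Psi(\nu))\mid\alpha(\mu,\nu)\le\theta\}\le L\,\theta^{1/N}.$$

*The lower bound holds for a measure of the form $\nu=(1-\theta)\mu+\theta\pi$. Hence the same estimates are valid for every distance between $\alpha$ and the total variation distance.*

**Proof:**
Since $N_*=N$, only the lower bound requires proof. Let $\delta=\theta/K$ with a large constant $K$, and take $x_\delta$ from Proposition 3.5. Put $J_1=\{j\in J\mid N_j=1\}$.

Let $j\in J_1$. Since $R_j(x_\delta)\to0$, (1) shows that for each $i\in E_j$ we may shift the point $z^i$ along $b_{ji}$ to obtain

$$\zeta^{ji}\in H_j(x_\delta)\quad\text{with}\quad\langle b_{ji},\zeta^{ji}\rangle=y_{ji}(x_\delta).$$

Choose also a point $\zeta^j$ with $\langle b_{ji},\zeta^j\rangle>\bar y_{ji}+1$ for some $i\in E_j$, and a number $\omega_j\in(p_j,1)$ with $\omega_j(1-|E_j|^{-1})\le p_j$. Define

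$$\pi_j=\frac{\omega_j}{|E_j|}\sum_{i\in E_j}\delta_{\zeta^{ji}}+(1-\omega_j)\delta_{\zeta^j}\quad(j\in J_1),\qquad\pi_j=\mu_j\quad(j\notin J_1).$$

Let $\pi=\pi_1\otimes\dots\otimes\pi_d$ and $\nu=(1-\theta)\mu+\theta\pi$.

The point $x_\delta$ is $\nu$-feasible. For $j\notin J_1$ this is Proposition 3.5(c). For $j\in J_1$ and large $K$,

$$\nu_j(H_j(x_\delta))\ge(1-\theta)(p_j-L\delta)+\theta\omega_j\ge p_j.$$

By Theorem 4.1 there is an $x\in\Psi(\nu)$, and it is close to $\Psi$. In particular, $\zeta^j\notin H_j(x)$ for $j\in J_1$. We claim that $\ell_j(x)\le0$ for all $j\in J$.

Suppose that $\ell_j(x)>0$. Then $\mu_j(H_j(x))<p_j$ by (4), which is impossible if $j\notin J_1$. If $j\in J_1$, then $\ell_j(x)>0\ge\ell_j(x_\delta)$, and the signs of $\gamma_j$ imply $y_{ji}(x)<y_{ji}(x_\delta)$ for some $i\in E_j$. Thus $\zeta^{ji}\notin H_j(x)$, and

$$\pi_j(H_j(x))\le\omega_j(1-|E_j|^{-1})\le p_j.$$

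It follows that $\nu_j(H_j(x))<p_j$, a contradiction. The claim is proved.

By (7), $g(x)\ge\varphi$. On the other hand, linearity of $g$ and $x_\delta\in X_1$ give $g(x_\delta)=\varphi+\ell_0(x_\delta)\le\varphi$. Hence $x_\delta\in\Psi(\nu)$, and Proposition 3.5(a) completes the proof. □

For the programs considered in [4], quadratic objectives can be included.

**Corollary 4.3** *Adopt the setting of Theorem 4.1 with $d=1$ and condition (A), and suppose that no point of $\Psi$ minimizes $g$ over $C$. If $y_1$ is constant on $X_1$, then $\Psi(\cdot)$ is Hausdorff Lipschitzian at $\mu$. Otherwise the two-sided estimate of Theorem 4.2 holds with exponent $1/2$.*

**Proof:**
The last assumption implies $J=\{1\}$. By (7) and linear programming duality, $\ell_0+\lambda\ell_1\ge0$ on $C$ for some $\lambda\ge0$. The same assumption excludes $\lambda=0$.

Let $y_1$ be constant on $X_1$, and let $x\in\Psi(\nu)$ with $\alpha(\mu,\nu)\le\delta$. As in Step 1 above, $h_0(x),h_1(x)\le L\delta$. Hence $\operatorname{dist}(x,X_1)\le L\delta$ and $\|y_1(x)-\bar y\|\le L\delta$. Since $x\in\sigma(y_1(x))\subseteq\Psi(\nu)$ and $\Psi=\sigma(\bar y)$, (F3) gives the Lipschitz estimate.

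Otherwise choose $x'\in X_1$ with $v=y_1(x')-\bar y\ne0$. As $\langle\gamma_1,v\rangle\le0$ and all components of $\gamma_1$ are negative, some $v_i$ is positive. By (5), the point $x_t=\hat x+t(x'-\hat x)$ satisfies $h_0(x_t),h_1(x_t)\le Lt^2$. Put

$$\theta=Kt^2,\qquad\nu=(1-\theta)\mu+\theta\delta_{y_1(x_t)}.$$

For large $K$, the point $x_t$ is $\nu$-feasible. If $x$ is $\nu$-feasible and $y_1(x)\not\ge y_1(x_t)$, then $F_1(y_1(x))\ge p_1/(1-\theta)$. This gives $\ell_1(x)\le-c\theta$ and, for large $K$,

$$h_0(x)\ge\ell_0(x)\ge c\lambda\theta>h_0(x_t).$$

So every $x\in\Psi(\nu)$ satisfies $y_{1i}(x)\ge\bar y_i+tv_i$, and hence $\operatorname{dist}(x,\Psi)\ge c\theta^{1/2}$. The upper estimate is Theorem 4.1. □

The following example shows that the bound $\kappa$ is attained. It is modelled on the chains of inequalities familiar from error bound theory (cf. [15], [17]).

**Example 4.4** Let $k_1,\dots,k_d\ge2$ be integers, $x=(x_0,\dots,x_d)$, $C=[-1,1]\times[0,1]^d$ and $g(x)=x_0$. Let $\mu_j$ be standard normal on $\mathbb R^{k_j}$, let $p_j=2^{-k_j}$, and put

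$$H_j(x)=\{z\mid z_1\le x_{j-1},\ \dots,\ z_{k_j}\le x_{j-1},\ \ z_1+\dots+z_{k_j}\le-x_j\}.$$

Feasibility forces $x_0\ge0$, and $x_{j-1}=0$ forces $x_j=0$. Thus $\Psi=\{0\}$. A Slater point is obtained by choosing $x_0=1$ and then $x_1,\dots,x_d>0$ successively small.

The function $\ell_j$ is a negative multiple of $x_{j-1}$. The last inequality of $H_j(0)$ touches the orthant at its vertex. So, up to positive factors, $\mathcal T_j$ consists of $(\pm x_{j-1},2)$ and $(x_j,k_j)$. The recursion gives

$$N_j=k_1\cdots k_{j-1},\qquad N=\kappa=k_1\cdots k_d.$$

For $d=1$ this is a program of the form studied in [4], with a singular normal distribution, which satisfies (i)–(iii) and has best rate $1/k_1$.

Next let $\mu_j$ be standard normal on $\mathbb R^2$, $p_j=1/4$ and $H_j(x)=\{z\mid z_1\le x_{j-1}+x_j,\ z_2\le x_{j-1}-x_j\}$. With $\Phi$ the standard normal distribution function, we have $\Phi(a+b)\Phi(a-b)\le\Phi(a)^2$, with equality only for $b=0$. The same reasoning gives $\Psi=\{0\}$ and $N=2^d$.

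Linearity of $g$ cannot be dropped from Theorem 4.2, as the next example shows.

**Example 4.5** Minimize $g(x)=x_1+(x_2+x_3)^2+x_4^2$ over $\mathbb R^5$ subject to three constraints

$$\Phi(a+b)\Phi(a-b)\ge1/4,\qquad(a,b)=(x_1,x_2),\ (x_3,x_4),\ (x_4,x_5),$$

with standard normal blocks as above. Then $\Psi=\{0\}$ and Slater's condition holds. We have $X_1=\{x\mid x_1=0,\ x_3\ge0,\ x_4\ge0\}$, the set $X_2$ is the $x_5$-axis, and $N=4$. We show that the best rate is $3/8$.

Let $\alpha(\mu,\nu)\le\delta$ and $x\in\Psi(\nu)$. Theorem 3.4 gives $|x_i|\le L\delta^{1/2}$ for $i\le4$, and (4), (6) give $x_3\ge-L\delta$. For large $K$, the point $(x_1,x_2,\max\{x_3,K\delta\},K\delta,0)$ is $\nu$-feasible. Comparing objective values yields $x_4^2\le L\delta^{3/2}$. By (4), the third constraint then implies $x_5^2\le L\delta^{3/4}$. Thus $\|x\|\le L\delta^{3/8}$.

Conversely, put $t=\delta^{1/2}$, $u=\delta^{3/4}$, $\theta=K\delta$ and

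$$\nu=(1-\theta)\mu+\theta\,\big(\delta_{(t,-t)}\otimes\delta_{(u,-u)}\otimes\mu_3\big).$$

For large $K$ and small $c$, the point $(0,t,0,u,c\delta^{3/8})$ is $\nu$-feasible, with value $t^2+u^2$. Every $\nu$-feasible $x$ satisfies

$$x_1\ge\min\{c\theta,|x_2-t|\},\qquad x_3\ge\min\{c\theta,|x_4-u|\}.$$

If $x_1\ge c\theta$, then $g(x)\ge t^2+u^2$ for large $K$. Otherwise $x_1\ge|x_2-t|$, and

$$g(x)\ge x_1+t^2+2t(x_2-t+x_3)+x_4^2\ge t^2+2tx_3+x_4^2.$$

Here $2tx_3+x_4^2\ge u^2$. For $x_3\ge c\theta$ this holds because $t\theta=Ku^2$. For $x_3\ge|x_4-u|$ it holds because $x_4^2\ge u^2-2u|x_4-u|$ and $u\le t$. So the point above is optimal, and its distance from $\Psi$ is at least $c\delta^{3/8}$.

We close with the consequence for the empirical measure $\hat\mu^n$ of $n$ independent observations from $\mu$, which extends Corollary 4.5 of [4]. We use outer probability $P^*$ and put $d_H=\infty$ if $\Psi(\hat\mu^n)=\emptyset$. No optimality is claimed for this estimate.

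**Corollary 4.6** *In the setting of Theorem 4.1, for all $n\in\mathbb N$ and $\varepsilon\in(0,1]$,*

$$P^*\big(d_H(\Psi(\mu),\Psi(\hat\mu^n))\ge\varepsilon\big)\le L\exp(-c\,n\,\varepsilon^{2N_*}).$$

**Proof:**
By Theorem 4.1, the event implies $\alpha(\mu,\hat\mu^n)\ge c\varepsilon^{N_*}$. The discrepancy $\alpha(\mu,\hat\mu^n)$ is at most the largest of the Kolmogorov distances between the true and the empirical distribution functions of the vectors $B_j\xi_j$. By Kiefer's inequality [8], each of these distances exceeds $\lambda>0$ with probability at most $Le^{-n\lambda^2}$, where $L$ depends only on the dimension. Summing over $j$ gives the assertion. □
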